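# LOCAL REGRET OF MAXIMUM LIKELIHOOD EMPIRICAL BAYES IN MULTIVARIATE EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider estimating vectors $\theta_1,\dots,\theta_n$ from exponential family data by their posterior means under the nonparametric maximum likelihood estimate (NPMLE) of the prior. Standard regret bounds use the global error of the fitted marginal density, so they depend on the tails of the prior and say little about any one estimate.

We prove local bounds with no assumption on the prior. The carriers are log-concave and may differ between observations, and the Fisher information must be comparable to a product metric. This includes heteroscedastic normal means in any fixed dimension and chi-squared variables with unequal degrees of freedom. In every cell of unit Fisher width, the total regret is polylogarithmic in $n$. With a common carrier, each estimate is within $N^{-1/2}$ standard errors of the Bayes estimate, up to logarithms, where $N$ is the local sample size. We prove a matching lower bound at every prior and every point.

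The geometric condition cannot be dropped. For normal linear models with unknown variances and more coefficients than residual degrees of freedom, the NPMLE misses the probability of a fixed set by polynomially more than $n^{-1/2}$, even when all the parameters are equal.

*Key words and phrases:* Chi-squared estimation, empirical Bayes, exponential family, Fisher metric, local regret, nonparametric maximum likelihood.

## 1. Introduction

Let $z_1,\dots,z_n$ be independent observations in $\mathbb R^d$, where $z_i$ has density

$$f_{i,\theta}(z)=\exp\big(\langle\theta,z\rangle-\psi_i(\theta)\big)f_i^0(z)$$

at $\theta=\theta_i$. The carriers $f_i^0$ are known. They differ between units when noise levels or degrees of freedom are unequal. Empirical Bayes (EB) treats the $\theta_i$ as independent draws from an unknown prior $G$ and tries to imitate the posterior mean. Writing $f_{i,G}=\int f_{i,\theta}\,dG$, the posterior mean is given by the formula of Robbins (1956),

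$$t_{i,G}(z)=\nabla\log\big(f_{i,G}/f_i^0\big)(z).$$

For scalar families, Muralidharan (2012) bounded the regret of a tempered plug-in rule by the integrated error of the density estimate. In that paper's chi-squared simulations, a mixture fitted by likelihood worked best and tempering made no difference. The theory there concerns a fresh observation and squared error, and the scaled losses of Berger (1980) were left open.

The theory of the NPMLE of Kiefer and Wolfowitz (1956) has mostly followed the same route through global density error. See Zhang (2009), Jiang and Zhang (2009) and Chen and Wu (2026) for normal means, and Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025) for multivariate and heteroscedastic versions. Ignatiadis and Sen (2025) treat variances, and Zhang (2026) treats scalar exponential families.

These bounds depend on the support or moments of $G$. If half the prior is spread very thinly, no estimate of the marginal is globally accurate in Hellinger distance. Yet we would still expect good estimates for the other half, whose units have many neighbors. Efron (2011) measured such accuracy by the regret conditional on $z$. The NPMLE has no bandwidth and fits all the data at once, so it is not clear that its errors stay where they arise.

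The closest earlier result is due to Han, Martínez León and Qian (2026). For one-dimensional Gaussian and Poisson mixtures, they show that the NPMLE has nearly parametric Hellinger risk on each bounded interval, uniformly over priors. They identify the main obstacle, which is that localizing the prior differs from localizing the marginal.

In this paper we show that locality depends on the Fisher geometry of the family.

- When that geometry is comparable to a product of lines, the NPMLE is local. This holds in any fixed dimension, for general and unequal log-concave carriers. It holds for the density (Theorem 1) and for the EB estimates of the observed units themselves (Theorem 2).
- With a common carrier, the resulting pointwise rate is optimal up to logarithms at every single prior (Theorem 3).
- Locality can fail by a power of $n$ when normal means and variances are estimated together (Theorem 4). The carrier there is still log-concave, but the geometry is hyperbolic.

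Our logarithmic factors are large, and we do not treat discrete families.

## 2. The Estimator and Local Regret Bounds

We first describe the models and the estimator, then give the upper bounds and the lower bound. All proofs are in the Appendix.

### 2.1. Setup, cells and the estimator

Let $\Theta=\Theta_1\times\dots\times\Theta_d$ be a product of open intervals on which every $\psi_i$ is finite. For each $j$, let $\sigma_j$ be a positive function on $\Theta_j$. We require that $1/\sigma_j$ be 1-Lipschitz and that a primitive $s_j$ of $\sigma_j$ map $\Theta_j$ onto $\mathbb R$. For a generic $\theta\in\Theta$ with coordinates $\theta_j$, put

$$S(\theta)=\operatorname{diag}\big(\sigma_j(\theta_j)\big),\qquad s(\theta)=\big(s_j(\theta_j)\big)_{j\le d}.$$

We call the model *flat*, with constant $\kappa$, if every $f_i^0$ is log-concave and

$$\kappa^{-1}S(\theta)^2\preceq\nabla^2\psi_i(\theta)\preceq\kappa S(\theta)^2\qquad\text{for all } i \text{ and all }\theta\in\Theta. \tag{2.1}$$

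In the coordinates $s$, each Fisher metric is then Euclidean up to a constant factor. The carriers need not be smooth or of product form. The following models are flat.

1. Heteroscedastic normal means, $y_i\sim\mathcal N_d(\theta_i,\Sigma_i)$, where the $\Sigma_i$ are known with eigenvalues in $[1/\kappa,\kappa]$. Take $z_i=\Sigma_i^{-1}y_i$ and $\sigma_j=1$.
2. Scaled chi-squared variables with degrees of freedom $k_i\ge2$, where $\max k_i\le\kappa\min k_i$.
3. Any one scalar family with a log-concave carrier, on its natural parameter space. Here $\kappa$ is an absolute constant (see A.1).
4. Products of flat models.

Let $\tilde\theta_i(z)$ be the MLE of $\theta$ from the single observation $z_i=z$. It is defined on the interior of the support, to which we always restrict $z$. Put

$$x_i(z)=s(\tilde\theta_i(z)),\qquad S_i(z)=S(\tilde\theta_i(z)).$$

We think of $x_i(z)$ as the position of the observation. Multiplying an error by $S_i(z)$ expresses it in standard errors. A *cell* is a cube $o+[0,1)^d$ with $o\in\mathbb Z^d$.

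The NPMLE maximizes $\sum_i\log f_{i,H}(z_i)$ over all priors $H$ on $\Theta$. We call a prior $\hat G$ a *likelihood fit* if

$$\sum_{i=1}^n\frac{f_{i,\theta}(z_i)}{f_{i,\hat G}(z_i)}\le n+1\qquad\text{for all }\theta\in\Theta. \tag{2.2}$$

In our models each likelihood is continuous and vanishes at infinity in $\Theta$. So an NPMLE exists, and it satisfies (2.2) with $n$ on the right (Lindsay (1983)). The slack allows for numerical solutions. We compare

$$\hat\theta_i=t_{i,\hat G}(z_i)\qquad\text{with}\qquad\theta_i^*=t_{i,G}(z_i).$$

The estimator uses no tempering, sample splitting or support constraint.

We take the $\theta_i$ to be iid from $G$. Theorems 1 and 2 and Corollary 1 also hold in the compound model with a common carrier, where the $\theta_i$ are fixed and $G$ is their empirical distribution.

### 2.2. Bounding the local regret

Fix any $\ell\ge\max(2,\log n)$ and write

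$$L=C\ell^{a},$$

where $a$ depends only on $d$, and $C$ only on $d$ and $\kappa$. Our first result says that the fitted marginals are accurate in every cell.

**Theorem 1.** *Suppose the model is flat, and let $G$ be any prior on $\Theta$. With probability at least $1-e^{-\ell}$, for every likelihood fit $\hat G$ and every cell $Q$,*

$$\sum_{i=1}^n\int_{\{x_i(z)\in Q\}}\Big(\sqrt{f_{i,\hat G}}-\sqrt{f_{i,G}}\Big)^2dz\le L .$$

Let $n_i$ be the number of units with the same carrier as unit $i$. Define the *local sample size*

$$N_i(z)=n_i\,f_{i,G}(z)\det S_i(z),$$

and define $\hat N_i(z)$ in the same way from $\hat G$. Up to a constant, $N_i(z)$ is the expected number of such units per unit Fisher volume at $z$.

**Theorem 2.** *Under the assumptions of Theorem 1, with probability at least $1-e^{-\ell}$, every likelihood fit has the following properties.*

*(a) For every cell $Q$,*

$$\sum_{i:\,x_i(z_i)\in Q}\big|S_i(z_i)(\hat\theta_i-\theta_i^*)\big|^2\le L .$$

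*(b) For all $i$ and $z$, $\ \big(\hat N_i(z)^{1/2}-N_i(z)^{1/2}\big)^2\le L$.*

*(c) For all $i$, both at $z=z_i$ and at every $z$ with $N_i(z)\ge L$,*

$$\big|S_i(z)\big(t_{i,\hat G}(z)-t_{i,G}(z)\big)\big|^2\le\frac{L}{1+N_i(z)} .$$

Part (a) holds even if all $n$ carriers differ. It is a regret bound for the loss $|S_i(z_i)(\hat\theta_i-\theta_i)|^2$. Indeed, in the iid model $\theta_i^*$ is the conditional mean of $\theta_i$ given all the data. So the expected excess loss over any data-dependent set of units is the expected sum of the terms in (a) over that set. Integrating the tail bound in $\ell$ shows that, for $n\ge2$, any $M$ cells carry total regret at most $CM(\log n)^a$. The cells may be chosen after seeing the data.

Part (c) bounds each estimate separately, and $G$ enters only through the value $f_{i,G}(z)$. In the model $\mathcal N_d(\theta,I)$ it reads

$$|\hat\theta_i-\theta_i^*|^2\le \frac{L}{1+nf_G(z_i)}\qquad\text{for all } i.$$

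In the same model, (b) gives $\int(f_{\hat G}-f_G)^2\le4L/n$. Up to logarithms, this is the minimax rate over all $d$-dimensional normal location mixtures (Kim and Guntuboyina (2022)).

The proof of Theorem 1 tests (2.2) against $w\cdot(G-\hat G)$, where $w(\theta)$ is a smooth cutoff around a box. This bounds the error inside the box by a boundary term. The boundary term involves the priors themselves, and priors can be far apart when their marginals are close. The main step is to construct cutoffs for which the boundary term is still controlled by the marginal error in a surrounding shell. We build them from the fractions $1/(\theta_j-\zeta)$, whose action on marginals can be bounded using log-concavity. Iterating over growing boxes, as in the hole-filling argument of Widman (1971), then removes the boundary term.

### 2.3. Aside: A lower bound at every prior

With a common carrier we drop the index $i$. The next result shows that there is no prior and no point at which the rate in Theorem 2(c) can be improved, apart from the factor $L$.

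**Theorem 3.** *Suppose the model is flat with a common carrier. There is $c=c(d,\kappa)>0$ with the following property. For every $n$, every prior $G$ and every $z$, there is a prior $G'$ such that $1/2\le f_{G'}(z)/f_G(z)\le2$ and every estimator $\hat t$ based on $z_1,\dots,z_n$ satisfies*

$$\max_{H\in\{G,G'\}}P_H\left(\big|S(\tilde\theta(z))\,(\hat t-t_H(z))\big|^2\ge\frac{c}{1+N(z)}\right)\ge\frac13 .$$

## 3. Application: Estimating Variances

### 3.1. Specializing to the chi-squared problem

Let $z_i\sim\chi^2_{k_i}/\theta_i$, with sufficient statistic $-z_i/2$, and let $k=\min k_i\ge2$. We can take $\sigma(\theta)=\sqrt{k/2}/\theta$ and $\kappa=\max k_i/k$. Then $\tilde\theta_i=k_i/z_i$, and cells are intervals of length $\sqrt{2/k}$ on the log scale. Theorem 2(a) becomes

$$\frac k2\sum_{i:\,x_i(z_i)\in Q}\Big(\frac{\hat\theta_i-\theta_i^*}{\tilde\theta_i}\Big)^2\le L .$$

This holds at all scales at once, however many orders of magnitude the variances span.

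Now suppose all $k_i=k$, so that $N(z)=n\sqrt{2/k}\,zf_G(z)$. Berger (1980) studied the losses $\theta^m(1-\delta\theta)^2$ for an estimate $\delta$ of the variance. The Bayes rule is

$$\delta(z)=z\,\frac{M_{m+1}(z;G)}{M_{m+2}(z;G)},\qquad M_\gamma(z;G)=E_G\big((\theta z)^\gamma\mid z\big).$$

Negative and fractional moments are not given by finitely many derivatives of $f_G$ at $z$. The same fit estimates them anyway.

**Corollary 1.** *Let $\gamma>-k/4$. There are $C'$ and $a'$, depending only on $k$ and $\gamma$, such that for any $G$, with probability at least $1-e^{-\ell}$, every likelihood fit satisfies*

$$\big|M_\gamma(z;\hat G)-M_\gamma(z;G)\big|\le C'\ell^{a'}\,\frac{1+M_\gamma(z;G)}{\sqrt{N(z)}}\qquad\text{whenever }N(z)\ge L .$$

For $k\ge5$, this covers the numerator and denominator of the Bayes rule for every $m\ge-2$.

### 3.2. Means and variances together

In microarray studies, each gene has its own normal linear model with its own variance (Smyth (2004)). With $b$ coefficients and $k$ residual degrees of freedom, the canonical form is

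$$y_i\sim\mathcal N_b(\beta_i,\tau_i^2I),\qquad V_i\sim\tau_i^2\chi^2_k,\qquad\text{independently}. \tag{3.1}$$

It is natural to fit the joint prior of $(\beta,\tau)$ by maximum likelihood, as Gu and Koenker (2017) do for scalar means.

Model (3.1) is an exponential family with $z=(y,-(|y|^2+V)/2)$ and $\theta=(\beta/\tau^2,1/\tau^2)$. Its parameter space is a product of intervals. Its carrier is proportional to $V^{k/2-1}$, which is log-concave in $z$ for $k\ge2$ because $V$ is concave in $z$. So it meets every assumption except (2.1). Its Fisher metric is the hyperbolic metric $(|d\beta|^2+2(b+k)\,d\tau^2)/\tau^2$.

**Theorem 4.** *In model (3.1), fix $b,k\ge1$ and let $G$ be any point mass. There are a compact set $K$ in the interior of the sample space and a constant $c>0$ such that, with probability tending to one, every likelihood fit satisfies*

$$\int_Kf_G-\int_Kf_{\hat G}\ \ge\ c\,n^{-k/(b+k)} .$$

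*Consequently,*

$$n\int_K\Big(\sqrt{f_{\hat G}}-\sqrt{f_G}\Big)^2\ge \frac{c^2}{4}\,n^{(b-k)/(b+k)} .$$

When $b>k$, the conclusion of Theorem 1 therefore fails by a power of $n$ on a region of bounded Fisher diameter. The NPMLE then estimates the probability of $K$ at a slower rate than the sample proportion does. The smallest log-concave example has $b=3$ and $k=2$.

This is not the familiar problem of an unbounded likelihood, since $V_i>0$ keeps each likelihood bounded. Volume grows exponentially in the hyperbolic metric, and about $n^{b/(b+k)}$ observations fall so far out that the fit must explain them by distant atoms. Those atoms take their mass from the center.

## 4. Conclusion

In flat models, maximum likelihood EB incurs only polylogarithmic regret in each cell, whatever the prior does elsewhere. With a common carrier, it estimates each posterior mean as well as the local sample size allows, up to logarithms. In the normal linear model with unknown variances, overfitting in sparse regions can instead bias the fit where data are plentiful.

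Several questions are open. Our proof gives $a=O(d^3)$, which is surely too large. Theorem 4 concerns the fitted marginal, and we do not know whether posterior means suffer in the same way. We also do not know whether locality holds in (3.1) when $b\le k$, so flatness is sufficient but may not be necessary.

## Appendix: Proofs

### A.1. Preliminaries

Except in A.7 and A.8, constants $C,c>0$ depend only on $d$ and $\kappa$. We write $A\lesssim B$ for $A\le C\ell^aB$ with $a=a(d)$. We may assume that $\ell$ exceeds a large constant, since enlarging $\ell$ by a bounded factor only changes $C$. Put

$$\eta=e^{-3\ell}\le n^{-3}.$$

Distances between positions are in the maximum norm. We omit $i$ when working with one carrier.

**The kernel.** A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $Ce^{-c|y|}$ everywhere, and at least $c$ for $|y|\le c$. The constants depend only on $d$ (Lovász and Vempala (2007, Theorem 5.14); Kim and Samworth (2016, Theorem 2)). Let $\mu=\nabla\psi$ and $v=\det S$. By (2.1), for $u\in\Theta$,

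$$v(u)f_u\big(\mu(u)+S(u)y\big)\ \begin{cases}\le Ce^{-c|y|}&\text{for all }y,\\ \ge c&\text{for }|y|\le c.\end{cases} \tag{A.1}$$

Let $D(u,\theta)=\psi(\theta)-\psi(u)-\langle\mu(u),\theta-u\rangle$. By Taylor's formula, $D$ is within a factor $\kappa$ of $\sum_jD_j$, where

$$D_j=\int_{u_j}^{\theta_j}(\theta_j-t)\sigma_j(t)^2dt .$$

Put $\delta=|s_j(\theta_j)-s_j(u_j)|$ and $\delta'=\sigma_j(u_j)|\theta_j-u_j|$. Since $1/\sigma_j$ is 1-Lipschitz, $\log\sigma_j$ is 1-Lipschitz as a function of $s_j$. In that variable, $D_j$ is the integral over $\{0<t<t'<\delta\}$ of a ratio of two values of $\sigma_j$, and the ratio lies between $e^{-(t'-t)}$ and $e^{t'-t}$. Thus $D_j\ge\delta-1$, and $D_j\le C$ if $\delta\le1$. Also $\sigma_j(t)\ge\sigma_j(u_j)/(1+\sigma_j(u_j)|t-u_j|)$, which gives $D_j\ge\delta'-\log(1+\delta')$. Hence

$$D(u,\theta)\ge c\|s(\theta)-s(u)\|_\infty+c|S(u)(\theta-u)|-C .$$

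In particular, $\psi$ blows up at the boundary of $\Theta$, so $\Theta$ is the whole natural parameter space. Therefore $\mu$ is a diffeomorphism onto the interior $X$ of the support (Brown (1986, Theorem 3.6)), and $\tilde\theta=\mu^{-1}$.

Write $S_z=S(\tilde\theta(z))$ and $v_z=\det S_z$. We use the density $p_\theta(z)=v_zf_\theta(z)$ with respect to $dm=dz/v_z$. Since $f_\theta(z)=f_{\tilde\theta(z)}(z)e^{-D(\tilde\theta(z),\theta)}$, we obtain

$$\begin{aligned}p_\theta(z)&\le C\exp\big(-c\|s(\theta)-x(z)\|_\infty-c|S_z(\theta-\tilde\theta(z))|\big),\\ p_\theta(z)&\ge c\qquad\text{if }\|s(\theta)-x(z)\|_\infty\le1 .\end{aligned}\tag{A.2}$$

The differential of the position map is

$$dx=MS_z^{-1}dz,\qquad M=S_z\big(\nabla^2\psi(\tilde\theta(z))\big)^{-1}S_z,\qquad \kappa^{-1}I\preceq M\preceq\kappa I. \tag{A.3}$$

So the image of $m$ under $x$ is within constant factors of Lebesgue measure. Also, for $|y|\le c$, the point $z+S_zy$ lies in $X$, its position is within distance 1 of $x(z)$, and its value of $v$ is comparable to $v_z$.

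**Example 3 of Section 2.1.** For a scalar log-concave family, the density bound quoted above gives $|\psi'''|\le C(\psi'')^{3/2}$. This is the self-concordance property of Bubeck and Eldan (2019). So $\sigma=C\sqrt{\psi''}$ has a 1-Lipschitz reciprocal. If $s$ stayed bounded at an end of the natural parameter interval, so would $\log\sigma$, $\theta$ and $\psi$. By Fatou's lemma, the tilted carrier at that endpoint would be integrable. Being log-concave, it would have exponential tails, and $\psi$ would be finite beyond the endpoint. This contradiction shows that $s$ is onto.

**Notation for mixtures.** For a measure $\nu$ on $\Theta$, put

$$p_\nu(z)=\int p_\theta(z)\,d\nu,\qquad p'_\nu(z)=\int S_z(\theta-\tilde\theta(z))\,p_\theta(z)\,d\nu .$$

For a prior $H$, let $\bar t_H=p_H'/p_H=S_z(t_H-\tilde\theta)$. Jensen's inequality and (A.2) give

$$p_H(z)e^{c|\bar t_H(z)|}\le C\int e^{-c\|s(\theta)-x(z)\|_\infty}dH(\theta). \tag{A.4}$$

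The right side is at most $C$, and so is its $m$-integral.

Let $d\Lambda=v(\theta)d\theta$, so that $c\le p_\Lambda\le C$ by (A.2). Define

$$\Delta=G-\hat G,\qquad F=G+\hat G+\eta\Lambda,\qquad g=p_F .$$

Then $c\eta\le g\le C$. For a signed or complex measure $\nu$ and a set $A\subset\mathbb R^d$, let

$$\|\nu\|_A^2=\sum_{i=1}^n\int_{\{x_i(z)\in A\}}\frac{|p_{i,\nu}|^2}{g_i}\,dm_i=\sum_{i=1}^n\int_{\{x_i(z)\in A\}}\frac{|f_{i,\nu}|^2}{f_{i,F}}\,dz .$$

Finally, taking $\theta=\tilde\theta_i(z_i)$ in (2.2) shows that every likelihood fit satisfies

$$p_{i,\hat G}(z_i)\ge c/n\qquad\text{for all } i. \tag{A.5}$$

As in Jiang and Zhang (2009), such a bound takes the place of tempering.

### A.2. Cutoffs

The two lemmas here are deterministic and hold for any two priors $G,\hat G$. Put $R=C_0\ell^2$ and $T=8R\ell$, where $C_0$ is a large constant. For a union of cells $A$, let $A^+$ be the union of the cells within distance $C_1T$ of $A$, where $C_1$ is another large constant.

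**Lemma 1.** *Fix a coordinate $j$ and a cell $Q$ whose center has $j$th coordinate $t_0$. Let $u_j\in\Theta_j$ satisfy $|s_j(u_j)-t_0|\le4T$. Put $\sigma=\sigma_j(u_j)$, $\rho=R/(2\sigma)$ and $\zeta=u_j\pm\mathrm i\rho$. If $|\nu|\le G+\hat G$, then*

$$\Big\|\frac{\nu}{\theta_j-\zeta}\Big\|_Q\le C\sigma\big(\ell\|\nu\|_{Q^+}+\eta\big).$$

**Proof.** Fix a carrier and a line parallel to the $j$th axis that meets $Z=\{z:x(z)\in Q\}$.

*Step 1: the line.* Take $z\in Z$ on the line, and maximize $f_\theta(z)$ subject to $\theta_j=u_j$. By (A.2) there is a maximizer $u$. The first-order conditions say that $\mu(u)$ lies on the line. We identify the point $\mu(u)+ye_j$ with the real number $y$.

Let $I_0=[-c\sigma,c\sigma]$ with $c$ small. Let $J\subset X$ be the smallest compact interval containing $I_0$ and the part of $Z$ on the line. By (A.3), the $j$th coordinate of $x$ increases along the line, and the other coordinates change at most $\kappa^2$ times as fast. On $J$, the $j$th coordinate is within $4T+1$ of $t_0$. Hence $x(J)\subset Q^+$.

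*Step 2: a log-concave weight.* Put $\omega=f_u/\sqrt{f_F}$. Chen and Wu (2026) use a weight of this form for normal mixtures. Since $f^0$ is log-concave and $f_F/f^0$ is log-convex, $\omega$ is log-concave. By (A.1) and $\omega^2=f_up_u/g$,

$$v(u)\omega(y)^2\le C\eta^{-1}e^{-c|y|/\sigma}\ \text{ on }J,\qquad v(u)\omega(y)^2\ge c\ \text{ on }I_0 .$$

Let $y_*$ maximize $\omega$ on $J$. Then $|y_*|\le C\ell\sigma$, and $\log\omega(y_*)-\log\omega\le C\ell$ on $I_0$. By concavity, $\omega\ge c\,\omega(y_*)$ on the interval

$$I=(1-1/\ell)y_*+I_0/\ell\subset J .$$

Take $z\in J$ and $y$ in the convex hull of $I\cup\{z\}$. Let $y'$ be the point of $I$ nearest to $y$. Either $y'=y$, or $y$ lies between $y'$ and $z$. In both cases $y'+z-y\in J$, and concavity gives

$$\frac{\omega(z)}{\omega(y)}\le\frac{\omega(y'+z-y)}{\omega(y')}\le\min\big(C,e^{C\ell-c|z-y|/\sigma}\big)\le Ce^{-c|z-y|/(\ell\sigma)} . \tag{A.6}$$

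*Step 3: division by integration.* Let $r=\lceil9\ell\rceil$, and let $h$ be the length of $I$ divided by $2r$. Let $Y$ be the midpoint of $I$ plus the sum of $r$ independent uniform variables on $[-h,h]$. Then $Y\in I$. Also $h\rho\ge cR/\ell^2\ge e$ when $C_0$ is large.

Put $\lambda=\theta_j-\zeta$. Since $|\sinh(h\lambda)/(h\lambda)|\le e^{h|\operatorname{Re}\lambda|}/(h\rho)$,

$$|Ee^{\lambda Y}|\le\eta^3\sum_{y\in\partial I}e^{(\theta_j-u_j)y}.$$

We use the identity

$$\frac{e^{\lambda z}}{\lambda}=E\int_Y^ze^{\lambda y}dy+\frac{Ee^{\lambda Y}}{\lambda}.$$

On the line, $f_\theta(y)/f_u(y)=e^{-D(u,\theta)}e^{(\theta_j-u_j)y}$. Multiply the identity by $e^{-D(u,\theta)}$ and integrate against $\nu$. Since $\operatorname{Im}\lambda$ does not depend on $\theta$, we get

$$\frac{|f_{\nu/\lambda}(z)|}{f_u(z)}\le\int_{\operatorname{conv}(I\cup\{z\})}\frac{|f_\nu(y)|}{f_u(y)}dy+\frac{\eta^3}{\rho}\sum_{y\in\partial I}\frac{f_F(y)}{f_u(y)} .$$

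On $I$ we have $f_F/f_u=f_u/\omega^2\le C$. Multiply by $\omega(z)$, and use (A.6) and $\omega(z)^2\le C/(\eta v_z)$:

$$\frac{|f_{\nu/\lambda}(z)|}{\sqrt{f_F(z)}}\le C\int_Je^{-c|z-y|/(\ell\sigma)}\frac{|f_\nu(y)|}{\sqrt{f_F(y)}}dy+\frac{C\sigma\eta^{5/2}}{\sqrt{v_z}} .$$

By Young's inequality, the integral operator has norm at most $C\ell\sigma$ on $L^2(J)$. Square, and integrate over the part of $Z$ on the line. Then integrate over parallel lines and sum over $i$. The last term contributes at most $Cn\sigma^2\eta^5$, because $m(Z)\le C$. ∎

**Lemma 2.** *There are an integer $T'\le CT$ and a number $K\lesssim1$ with the following property. Let $o\in\mathbb Z^d$ and $B_q=o+[-qT',qT')^d$. For each integer $q\ge1$ there is a function $w:\Theta\to[0,1]$, not depending on $G$ or $\hat G$, such that:*

*(i) For each carrier, $p_{(1-w)(G+\hat G)}\le C\eta^3$ on $\{x\in B_{q+1}\}$, and $p_{w(G+\hat G)}\le C\eta^3$ on $\{x\notin B_{q+2}\}$. Their $m$-integrals over these sets are also at most $C\eta^3$.*

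*(ii) $\ \|w\Delta\|^2_{B_{q+2}\setminus B_{q+1}}\le K\big(\|\Delta\|^2_{B_{q+3}\setminus B_q}+\eta^2|B_{q+3}|\big)$, where $|\cdot|$ denotes volume.*

**Proof.** *Step 1: analytic steps.* Fix $j$, and consider the simply connected domain

$$\Omega=\{u+\mathrm iy:\ u\in\Theta_j,\ |y|<R/\sigma_j(u)\}.$$

By symmetry, there is a conformal map $\varphi$ from $\Omega$ onto the strip $\{|\operatorname{Im}|<\pi/2\}$ that maps $\Theta_j$ increasingly onto $\mathbb R$.

We use the Ahlfors distortion theorem (Nevanlinna (1970, Chapter IV, §4)). Let $\vartheta(u)$ be the length of the vertical cross-section at $u$, and let $\mathcal I=\int_{\operatorname{Re}\zeta_1}^{\operatorname{Re}\zeta_2}du/\vartheta(u)$. The theorem states that if $\mathcal I>2$, then

$$\operatorname{Re}\varphi(\zeta_2)-\operatorname{Re}\varphi(\zeta_1)\ge\pi\mathcal I-4\pi .$$

Here $\mathcal I=(s_j(\operatorname{Re}\zeta_2)-s_j(\operatorname{Re}\zeta_1))/(2R)$. So an increase of at least $T$ in $s_j$ raises $\operatorname{Re}\varphi$ by at least $9\ell$. For $t\in\mathbb R$, define

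$$\chi_t(\zeta)=\big(1+\exp\{\varphi(s_j^{-1}(t))-\varphi(\zeta)\}\big)^{-1}.$$

The exponential has positive real part. Hence $\chi_t$ is analytic on $\Omega$, with $|\chi_t|\le1$ and $|1-\chi_t|\le1$, and

$$|\chi_t(\zeta)|\le\eta^3\ \text{ if }s_j(\operatorname{Re}\zeta)\le t-T,\qquad|1-\chi_t(\zeta)|\le\eta^3\ \text{ if }s_j(\operatorname{Re}\zeta)\ge t+T. \tag{A.7}$$

*Step 2: multiplication by a step.* We claim that for every cell $Q$, every $t$, and every $\nu$ with $|\nu|\le G+\hat G$,

$$\|\chi_t(\theta_j)\nu\|_Q\le C\ell^6\big(\|\nu\|_{Q^+}+\eta\big). \tag{A.8}$$

With $t_0$ as in Lemma 1, put $\beta=\chi_t\,\chi_{t_0-3T}\,(1-\chi_{t_0+3T})$ and $u_\pm=s_j^{-1}(t_0\pm4T)$. Consider the region

$$\{u+\mathrm iy:\ u_-<u<u_+,\ |y|<R/(2\sigma_j(u))\}.$$

Let $\Gamma$ consist of the upper and lower arcs of its positively oriented boundary. For real $\theta_j$, define

$$\beta_\Gamma(\theta_j)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\beta(\zeta)}{\zeta-\theta_j}\,d\zeta .$$

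On $\Gamma$ we have $|d\zeta|\le R\,du$, and $\int_{u_-}^{u_+}\sigma_j=8T$. So $|\beta_\Gamma|\le CT$ on $\Theta_j$. By Lemma 1 and Minkowski's inequality,

$$\|\beta_\Gamma\nu\|_Q\le CRT\big(\ell\|\nu\|_{Q^+}+\eta\big).$$

Suppose $|s_j(\theta_j)-t_0|\le2T$. Then $|\beta-\chi_t|\le2\eta^3$ at $\theta_j$, and $|\theta_j-u_\pm|\ge1/(2\sigma_j(u_\pm))$. On the two vertical sides of the region, $|\beta|\le\eta^3$ by (A.7). Cauchy's formula therefore gives $|\beta_\Gamma-\chi_t|\le CR\eta^3$ at $\theta_j$.

For all other $\theta$, (A.2) gives $p_\theta(z)\le Ce^{-cT}$ when $x(z)\in Q$. Thus $|p_{(\beta_\Gamma-\chi_t)\nu}|\le\eta^2$ on $\{x\in Q\}$, and $\|(\beta_\Gamma-\chi_t)\nu\|_Q\le C\eta$. This proves (A.8).

*Step 3: products.* Choose an integer $T'\le CT$ exceeding both $4T$ and $d(C_1T+2)$. In coordinate $j$, let

$$w_j=\chi_{o_j-(q+3/2)T'}-\chi_{o_j+(q+3/2)T'}.$$

This takes values in $[0,1]$ on $\Theta_j$. Put $w(\theta)=\prod_jw_j(\theta_j)$.

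Suppose $\|s(\theta)-x(z)\|_\infty\le T$. By (A.7), $1-w(\theta)\le C\eta^3$ if $x(z)\in B_{q+1}$, and $w(\theta)\le\eta^3$ if $x(z)\notin B_{q+2}$. By (A.2), pairs $(\theta,z)$ at greater distance contribute at most $Ce^{-cT}$, both pointwise and after integration in $z$. This proves (i).

Summing the square of (A.8) over the cells of a finite union $A$ gives

$$\|w_j\nu\|_A^2\lesssim\|\nu\|_{A^+}^2+\eta^2|A|,$$

with a factor that does not depend on $A$. Multiplication by $w_j$ preserves the condition $|\nu|\le G+\hat G$. Applying the bound once for each coordinate proves (ii). ∎

### A.3. A deviation bound

For functions $h=(h_1,\dots,h_n)$, write

$$\mathbb P_nh=\sum_ih_i(z_i),\qquad \mathbb Ph=\sum_i\int h_i\,p_{i,G}\,dm_i .$$

Below, $h_i$ depends on $i$ only through the carrier. So for nonrandom $h$ we have $E\,\mathbb P_nh=\mathbb Ph$, in both the iid and the compound model.

**Lemma 3.** *Let $W$ be a cube of side $\lesssim1$ that is a union of cells. For each $o\in\mathbb Z^d$, fix a list of $\lesssim1$ measurable pairs $(w,\Phi)$. Here $w:\Theta\to[0,1]$, and $\Phi(x,\cdot):[-1,1]^2\times\mathbb R^d\to[-6,6]$ is $C$-Lipschitz and vanishes for $x\notin o+W$. For any prior $\hat G$, put*

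$$h_i(z)=\Phi\Big(x_i(z),\ \frac{(p_{i,\Delta},\,p_{i,w\Delta},\,p'_{i,\Delta})(z)}{g_i(z)}\Big).$$

*There is $L_0\lesssim1$ such that, with probability at least $1-e^{-\ell}/2$, for all $o$, all listed pairs and all $\hat G$,*

$$|\mathbb P_nh-\mathbb Ph|\le\tfrac18\mathbb Ph^2+L_0 .$$

**Proof.** We build a net by matching local moments, as in Ghosal and van der Vaart (2001) and Zhang (2009). Fix $o$ and $(w,\Phi)$, and consider $z$ with $x(z)\in o+W$. By (A.2), parameters with $s(\theta)$ farther than $C\ell$ from $o+W$ contribute at most $\eta^4$ to $p_\nu(z)$ and $p'_\nu(z)$, for any subprobability $\nu$.

Partition the remaining parameters into $\lesssim1$ pieces. Each piece lies in a box $\{\|S(u)(\theta-u)\|_\infty\le c\}$, with $c$ small. Let $\theta=\theta'+\mathrm i\theta''$ lie in the complex polydisc of twice that radius. Then $\theta'\in\Theta$, and the Laplace transform $e^{\psi}$ satisfies

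$$|e^{\psi(\theta)}|\ge e^{\psi(\theta')}\big(1-\tfrac12\langle\theta'',\nabla^2\psi(\theta')\theta''\rangle\big)\ge\tfrac12e^{\psi(\theta')} .$$

So $p_\theta(z)$ is analytic there, with $|p_\theta(z)|\le2p_{\theta'}(z)$. The Lipschitz property of $1/\sigma_j$ gives $|S_z\theta''|\le C(1+|S_z(\theta'-\tilde\theta(z))|)$. By (A.2), both $p_\theta(z)$ and $S_z(\theta-\tilde\theta(z))p_\theta(z)$ are therefore bounded by $C$ on the polydisc, uniformly in $i$ and $z$.

Rescale the polydisc to have radius one. On the piece, these functions are within $\eta^4$ of Taylor polynomials of degree $C\ell$ with coefficients bounded by $C$. Record the corresponding $\lesssim1$ moments of $\hat G$ and of $w\hat G$ on all pieces, to accuracy $\eta^4$. Two priors with the same record give values of $p_\Delta$, $p_{w\Delta}$, $p'_\Delta$ and $g$ that differ by at most $\eta^3$. Since $g\ge c\eta$, their functions $h$ differ uniformly by at most $C\eta$. Choosing one prior for each record gives a net of log-cardinality $\lesssim1$. Passing to the net changes $\mathbb P_nh$, $\mathbb Ph$ and $\mathbb Ph^2$ by at most $Cn\eta$.

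Let $\lambda_o$ be the expected number of positions $x_i(z_i)$ in $o+W$. Then $\sum_o\lambda_o=n|W|$, so at most $n|W|$ centers have $\lambda_o\ge1$. For fixed $h$, Bernstein's inequality gives

$$|\mathbb P_nh-\mathbb Ph|\le\sqrt{2t\,\mathbb Ph^2}+8t\le\tfrac18\mathbb Ph^2+12t$$

with probability at least $1-2e^{-t}$. A union bound over these centers, their lists and their nets, with a suitable $t\lesssim1$, has failure probability at most $e^{-\ell}/4$.

If $\lambda_o<1$, then $|\mathbb Ph|\le6$. The probability that $o+W$ contains at least $r$ positions is at most $\lambda_o^r/r!\le\lambda_o/r!$. For $r=\lceil C\ell\rceil$, these probabilities sum over $o$ to at most $e^{-\ell}/4$. Outside that event, $|\mathbb P_nh|\le6r$ for all such centers. ∎

### A.4. Proof of Theorem 1

With $K$ and $T'$ from Lemma 2, put

$$K'=11(K+1),\qquad J=\lceil(K'+1)\ell\rceil,\qquad W=[-(3J+1)T',(3J+1)T')^d .$$

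The side of $W$ is $\lesssim1$, so $n\eta|W|\le1$. For $o\in\mathbb Z^d$ and $1\le q\le3J-2$, take $w$ from Lemma 2. Write $A=B_{q+1}$, $B=B_{q+2}\setminus B_{q+1}$, $\xi=p_\Delta/g$ and $\upsilon=p_{w\Delta}/g$. Define

$$h=2\xi\,\mathbf 1_{\{x\in A\}}+(2\upsilon-2\xi^2-2\upsilon^2)\,\mathbf 1_{\{x\in B\}} .$$

We work on the event of Lemma 3 for these functions. For use in A.5, we add to each list the function

$$h^*=\min\Big(1,\frac{p_\Delta^2+|p'_\Delta|^2}{g^2}\Big)\mathbf 1_{\{x\in o+[0,1)^d\}} .$$

**The likelihood inequality.** Let $\mathcal D(\theta)$ be the left side of (2.2). The function $n+1-\mathcal D$ is nonnegative, and its $\hat G$-integral is 1. Hence

$$\mathbb P_n\frac{p_{w\Delta}}{p_{\hat G}}=\int w\mathcal D\,d\Delta\le(n+1)\int w\,d\Delta+1\le n\int w\,d\Delta+2 . \tag{A.9}$$

We next show that $p_{w\Delta}/p_{\hat G}\ge h-Cn\eta$ at each data point. Define $\xi_0,\upsilon_0$ like $\xi,\upsilon$, but with denominator $p_G+p_{\hat G}$. By (A.5), they differ from $\xi,\upsilon$ by at most $Cn\eta$ at the data points. There are three regions.

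- On $A$, use Lemma 2(i), (A.5) and $p_\Delta/p_{\hat G}=2\xi_0/(1-\xi_0)\ge2\xi_0$.
- Outside $A\cup B$, use Lemma 2(i) and (A.5).
- On $B$, the ratio $\varrho=p_{w\Delta}/p_{\hat G}$ satisfies $\varrho\ge-1$ and $\varrho=2\upsilon_0+\xi_0\varrho$. If $\xi_0\le1/2$, then $|\varrho|\le4|\upsilon_0|$, so $\xi_0\varrho\ge-2\xi_0^2-2\upsilon_0^2$. If $\xi_0>1/2$, then $\xi_0\varrho\ge-\xi_0\ge-2\xi_0^2$.

Now $n\int w\,d\Delta=\sum_i\int p_{i,w\Delta}\,dm_i$. So (A.9) and Lemma 2(i) give

$$\mathbb P_nh\le\sum_i\Big(\int_{\{x_i\in A\}}p_{i,\Delta}\,dm_i+\int_{\{x_i\in B\}}p_{i,w\Delta}\,dm_i\Big)+C . \tag{A.10}$$

**The population side.** Put $Y=\|\Delta\|_B^2+\|w\Delta\|_B^2$. Since $2p_G=g+p_\Delta-\eta p_\Lambda$,

$$2\xi p_G=p_\Delta+\frac{p_\Delta^2}{g}+O(\eta),\qquad2\upsilon p_G=p_{w\Delta}+\frac{p_\Delta p_{w\Delta}}{g}+O(\eta).$$

Integrate, use $p_G\le g$, and subtract (A.10). The linear terms cancel, leaving

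$$\mathbb Ph-\mathbb P_nh\ge\|\Delta\|_A^2-3Y-C .$$

On $B$ we have $|h|\le4|\upsilon|+2|\xi|$, so $\mathbb Ph^2\le4\|\Delta\|_A^2+20Y$. Lemma 3 now gives

$$\|\Delta\|_A^2\le11Y+2L_0+C .$$

**Iteration.** Let $E_q=\|\Delta\|_{B_q}^2$. By Lemma 2(ii), $Y\le(K+1)(E_{q+3}-E_q)+K$. So for some $L_1\lesssim1$,

$$E_q\le K'(E_{q+3}-E_q)+L_1,\qquad\text{that is,}\qquad E_q-L_1\le\frac{K'}{K'+1}(E_{q+3}-L_1).$$

Apply this for $q=1,4,\dots,3J-2$. Every $E_q$ is at most $2n$, and $(K'/(K'+1))^J\le e^{-\ell}\le1/n$. Hence $E_1\le L_1+2$. Since $o$ was arbitrary,

$$\|\Delta\|_Q^2\lesssim1\qquad\text{for every cell }Q. \tag{A.11}$$

The theorem follows from $(\sqrt{p_G}-\sqrt{p_{\hat G}})^2\le p_\Delta^2/(p_G+p_{\hat G})\le2p_\Delta^2/g+C\eta$. ∎

### A.5. Proof of Theorem 2

We first pass from integrated to pointwise errors by polynomial approximation, in the spirit of Chen and Wu (2026). For a multi-index $\alpha$, let

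$$p^{(\alpha)}_\Delta(z)=\int\{S_z(\theta-\tilde\theta(z))\}^\alpha p_\theta(z)\,d\Delta .$$

We claim that for each carrier and each $z$, with constants and exponents that also depend on $\alpha$,

$$\frac{p_\Delta^{(\alpha)}(z)^2}{g(z)}\lesssim\int_{\{\|x(\cdot)-x(z)\|_\infty\le1\}}\frac{p_\Delta^2}{g}\,dm+\eta . \tag{A.12}$$

Put $u=\tilde\theta(z)$ and $\Psi_\nu(y)=\int e^{\langle S_z(\theta-u),y\rangle}p_\theta(z)\,d\nu$. Let $c_1$ be a small constant. For real $y$ with $\|y\|_\infty\le c_1$, and $z'=z+S_zy$,

$$p_\nu(z')=\frac{v_{z'}f_u(z')}{v_zf_u(z)}\,\Psi_\nu(y).$$

The fraction lies between two positive constants, by (A.1) and (A.3). By (A.2), $\Psi_\Delta$ and $\Psi_F$ are analytic and bounded by $C$ on the polydisc of radius $c_1$.

For real $y$, $\Psi_F$ is log-convex, and $\Psi_F(0)=g(z)\ge c\eta$. Therefore $\Psi_F\le Cg(z)$ on $U=[-c_1/\ell,c_1/\ell]^d$. So $\int_U\Psi_\Delta^2$ is at most $Cg(z)$ times the integral in (A.12).

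On $U$, $\Psi_\Delta$ is within $\eta$ of its Taylor polynomial $\Pi$ of degree $C\ell$. Expand $\Pi$ in products of Legendre polynomials on $U$. Their derivatives of fixed order are bounded by powers of $\ell$, by Markov's inequality for polynomials. So $|\partial^\alpha\Pi(0)|^2\lesssim\int_U\Pi^2$. Since $\partial^\alpha\Pi(0)=p_\Delta^{(\alpha)}(z)$, this proves (A.12).

**Part (b).** Sum (A.12) over the $n_i$ units that share a carrier, and use (A.11). This gives

$$\big(n_i\,p_{i,\Delta}^{(\alpha)}\big)^2\lesssim n_ig_i\le N_i+\hat N_i+1 .$$

Taking $\alpha=0$ proves (b). It follows that $\hat N_i\lesssim1+N_i$, and hence

$$n_i\,|p_{i,\Delta}^{(\alpha)}(z)|\lesssim\sqrt{1+N_i(z)}\qquad\text{for all }z. \tag{A.13}$$

**Part (a).** By (A.4), $\sum_iE\exp(c|\bar t_{i,G}(z_i)|)\le Cn$. So outside a further event of probability $e^{-\ell}/2$, we have $|\bar t_{i,G}(z_i)|\le C\ell$ for all $i$. By (A.4) and (A.5), $|\bar t_{i,\hat G}(z_i)|\le C\ell$ as well. Direct calculation gives

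$$(p_G+p_{\hat G})(\bar t_G-\bar t_{\hat G})=2p'_\Delta-(\bar t_G+\bar t_{\hat G})p_\Delta . \tag{A.14}$$

At the data points, $g\le2(p_G+p_{\hat G})$. So the sum in (a) is at most $C\ell^2\,\mathbb P_nh^*$, for the function $h^*$ attached to $Q$. Since $0\le h^*\le1$, Lemma 3 gives $\mathbb P_nh^*\le\frac98\mathbb Ph^*+L_0$. Finally, by (A.12) and (A.11),

$$\mathbb Ph^*\le\sum_i\int_{\{x_i\in Q\}}\frac{p_{i,\Delta}^2+|p'_{i,\Delta}|^2}{g_i}\,dm_i\lesssim1 .$$

**Part (c).** Let $L_2\ge1$ be the bound obtained in (b). If $N_i(z)\ge4L_2$, then $\hat N_i(z)\ge N_i(z)/4\ge1$. By (A.4), both $|\bar t_G(z)|$ and $|\bar t_{\hat G}(z)|$ are then at most $C\ell$. So (A.13) and (A.14) give

$$|\bar t_G(z)-\bar t_{\hat G}(z)|\lesssim(1+N_i(z))^{-1/2}.$$

At a data point with $N_i(z_i)<4L_2$, the same bound follows from $|\bar t_G-\bar t_{\hat G}|\le C\ell$. Taking $L$ to exceed $4L_2$ and all the bounds above completes the proof. ∎

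### A.6. Proof of Theorem 3

Let $t=t_G(z)$, which lies in $\Theta$. The set $\{\theta:\|s(\theta)-x(z)\|_\infty\le1\}$ has diameter at least 1 in the norm $|S_z\,\cdot\,|$. So it contains a point $\theta'$ with $|S_z(\theta'-t)|\ge1/2$. Put $u=(t+\theta')/2$ and $\varrho=f_u(z)/f_G(z)$.

Jensen's inequality gives $(f_G/f^0)(y)\ge e^{\langle t,y-z\rangle}(f_G/f^0)(z)$. Since $2u-t=\theta'$,

$$\frac{f_u(y)^2}{f_G(y)}\le\frac{f_u(z)^2}{f_G(z)}\cdot\frac{f_{\theta'}(y)}{f_{\theta'}(z)} .$$

Integrating and using the lower bound in (A.2), we get

$$1\le\int \frac{f_u^2}{f_G}\le C\varrho^2\,\frac{N(z)}{n} .$$

Let $\gamma=c_2/\sqrt{1+N(z)}$ with $c_2$ small, and let $\varepsilon=\gamma/\varrho$. Then $\varepsilon^2\int f_u^2/f_G\le1/(4n)$, and in particular $\varepsilon\le1/2$. Take $G'=(G+\varepsilon\delta_u)/(1+\varepsilon)$. We have

$$\chi^2(f_{G'}\|f_G)\le\frac1{4n},\qquad\frac{f_{G'}(z)}{f_G(z)}=\frac{1+\gamma}{1+\varepsilon},\qquad t_{G'}(z)-t=\frac{\gamma}{1+\gamma}(u-t).$$

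The two posterior means are thus at least $\gamma/8$ apart in the norm $|S_z\,\cdot\,|$. The two laws of the sample are within total variation distance $\frac12(e^{1/4}-1)^{1/2}<1/3$. By Le Cam's two-point argument, every estimator has error at least $\gamma/16$, with probability at least $1/3$, under one of the two priors. ∎

### A.7. Proof of Corollary 1

Constants and exponents now depend on $k$ and $\gamma$. We work on the event used in A.5. For a measure $\nu$, let

$$A_{\gamma,\nu}(z)=nz\int(\theta z)^\gamma f_\theta(z)\,d\nu ,$$

where $f_\theta$ is the density of $z$. Here $S_z(\theta-\tilde\theta(z))=(\theta z-k)/\sqrt{2k}$. So (A.13) gives $|A_{j,\Delta}(z)|\lesssim\sqrt{1+N(z)}$ for each fixed integer $j\ge0$.

Choose such a $j$ with $j>\gamma$. The gamma integral for $(\theta z)^{\gamma-j}$ yields

$$A_{\gamma,\Delta}(z)=\frac{2^{\gamma-j}}{\Gamma(j-\gamma)}\int_1^\infty(t-1)^{j-\gamma-1}\,t^{-j-k/2}A_{j,\Delta}(tz)\,dt .$$

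For $t\ge1$ we have $N(tz)\le t^{k/2}N(z)$. Hence

$$|A_{\gamma,\Delta}(z)|\lesssim\sqrt{1+N(z)}\int_1^\infty(t-1)^{j-\gamma-1}t^{-j-k/4}dt ,$$

and the integral is finite because $\gamma>-k/4$. Finally,

$$M_\gamma(z;G)-M_\gamma(z;\hat G)=\frac{A_{\gamma,\Delta}(z)-M_\gamma(z;G)A_{0,\Delta}(z)}{A_{0,\hat G}(z)} .$$

When $N(z)\ge L$, the denominator is at least $cN(z)$, as in the proof of Theorem 2(c). ∎

### A.8. Proof of Theorem 4

Let $K=\{|y|\le1,\ 1\le V\le2\}$. The function $\theta\mapsto P_\theta(K)$ is positive and continuous, and it tends to zero as $(\beta,\tau)$ leaves compact subsets of $\mathbb R^b\times(0,\infty)$. Let $\theta^0$ be a maximizer and $\pi_0$ the maximum. Location and scale changes act transitively on the parameters and preserve (2.2). So, after transforming $K$, it suffices to treat $G=\delta_{\theta^0}$.

The set $U=\{\theta:P_\theta(K)\ge\pi_0/2\}$ is compact, and

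$$\int_Kf_G-\int_Kf_{\hat G}=\int\big(\pi_0-P_\theta(K)\big)\,d\hat G\ge\frac{\pi_0}{2}\,\hat G(U^c). \tag{A.15}$$

Up to a factor free of $\theta$, the likelihood of unit $i$ is

$$\mathcal L_i(\theta)=\tau^{-(b+k)}\exp\Big(-\frac{|y_i-\beta|^2+V_i}{2\tau^2}\Big).$$

On $U$, it is bounded by a constant $C_U$ that does not depend on the data. Taking $\beta=y_i$ and $\tau^2=V_i$ in (2.2) gives

$$\int\mathcal L_i\,d\hat G\ge\frac{e^{-1/2}\,V_i^{-(b+k)/2}}{n+1}.$$

If $V_i\le c_3n^{-2/(b+k)}$, for a small constant $c_3$, the right side is at least $2C_U$. For such a unit, the posterior under $\hat G$ puts mass at least $1/2$ on $U^c$.

The number $Z_n$ of such units is binomial. Since $P(V_i\le t)$ is of order $t^{k/2}$ as $t\to0$, its mean is of order $n^{b/(b+k)}$. So $Z_n\ge cn^{b/(b+k)}$ with probability tending to one. Integrating (2.2) over $U^c$ against $\hat G$ gives

$$(n+1)\,\hat G(U^c)\ge\sum_i\frac{\int_{U^c}\mathcal L_i\,d\hat G}{\int\mathcal L_i\,d\hat G}\ge\frac{Z_n}{2}.$$

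Together with (A.15), this proves the first claim. The second follows from the Cauchy–Schwarz bound

$$\Big(\int_K(f_G-f_{\hat G})\Big)^2\le4\int_K\Big(\sqrt{f_G}-\sqrt{f_{\hat G}}\Big)^2 .\qquad∎$$

## References

Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.* **8**, 545-571.

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, Hayward.

Bubeck, S. and Eldan, R. (2019). The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Math. Oper. Res.* **44**, 264-276.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Efron, B. (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* **106**, 1602-1614.

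Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233-1263.

Gu, J. and Koenker, R. (2017). Unobserved heterogeneity in income dynamics: an empirical Bayes perspective. *J. Bus. Econom. Statist.* **35**, 1-16.

Han, Y., Martínez León, U. and Qian, J. (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

Ignatiadis, N. and Sen, B. (2025). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. *Ann. Statist.* **53**, 1-36.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647-1684.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

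Kim, A. K. H. and Guntuboyina, A. (2022). Minimax bounds for estimating multivariate Gaussian location mixtures. *Electron. J. Stat.* **16**, 1461-1484.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756-2779.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11**, 86-94.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307-358.

Muralidharan, O. (2012). High dimensional exponential family estimation via empirical Bayes. *Statist. Sinica* **22**, 1217-1232.

Nevanlinna, R. (1970). *Analytic Functions*. Springer, Berlin.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48**, 738-762.

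Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* **3**, Article 3.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2025). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. *J. Roy. Statist. Soc. Ser. B* **87**, 1-32.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* **5**, 299-308.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297-1318.

Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
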